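# Quasi-Newton Minimization over a Manifold without Isometric Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems for the BFGS method on a Riemannian manifold assume that the approximate Hessian is moved between tangent spaces by an isometry. We study the method without this assumption, for objectives with locally Lipschitz Hessian and for Armijo or Wolfe searches which prefer the unit step. For every retraction and every transport, a sequence of iterates which tends to a nondegenerate minimizer with vanishing steps converges superlinearly. If the transport is the differential of the retraction, convergence holds from any starting point and operator, provided the iterates stay in a compact set and the pulled-back objective is uniformly convex along the steps. We give an explicit superlinear bound in this case. Morse functions are treated under Powell's curvature conditions and a one-sided condition on the transport. An example shows that global convergence can fail for a general smooth transport.

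**Key Words.** Riemannian manifolds, quasi-Newton methods, retractions, vector transport, global convergence, rate of convergence.

## 1. Introduction

This paper is concerned with the solution by the BFGS method of the problem

$$\min\{f(x)\mid x\in C\},\tag{1}$$

where $C$ is a smooth Riemannian manifold of dimension $d$, for instance a regular level set of a constraint map. We assume throughout that $f$ has locally Lipschitz second derivatives.

Gabay (Ref. 1) defined such a method by searching along geodesics and moving the approximate Hessian by parallel translation. His Theorem 4.6 asserts convergence to a critical point of a Morse function under the curvature conditions of Powell (Ref. 2). His Theorem 4.7 asserts that convergence to a nondegenerate minimizer is superlinear.

Geodesics and parallel translation are often costly, and they are commonly replaced by a retraction and a vector transport (Refs. 3, 4). Ring and Wirth (Ref. 5) proved global and superlinear convergence for uniformly convex problems, with an isometric transport of the operator. Huang, Gallivan, and Absil (Ref. 6) treated a Broyden class, with an isometric transport tied to the retraction by a locking condition. Their cautious method (Ref. 7) covers nonconvex problems and dispenses with the differentiated retraction, but it keeps the isometry. Recently, Tian et al. (Ref. 8) avoided transport by working in a chart which is eventually fixed.

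The two most natural transports, orthogonal projection and the differential of the retraction, are not isometries. Each step $s_k$ may then multiply the trace of the approximate Hessian by $1+O(|s_k|)$, which ruins Powell's estimate. Classical perturbation arguments (Refs. 9, 10) absorb such factors if the initial data are close to the solution, or if the errors are known to be summable. From an arbitrary start, summability is precisely what has to be proved.

We obtain the following results.

(i) Gabay's superlinear convergence theorem holds for every retraction and every transport, with no isometry or locking condition, provided the steps tend to zero (Theorem 4.1).

(ii) Under compactness and uniform convexity, global convergence holds when the transports agree to first order with the differential of the retraction (Theorem 4.2). For the differential itself, and for Gabay's method, the squared gradient norm is reduced in $k\geq cN$ steps by the factor $(cN/k)^k$, with an explicit $N$ (Theorem 4.3). We know of no earlier bound of this kind on manifolds.

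(iii) For a Morse function with distinct critical values, under Powell's conditions and boundedness assumptions, the whole sequence converges if the total contraction of the transports is finite. A scalar normalization enforces this last condition (Theorem 4.4).

(iv) Some condition on the transport is needed in (ii) and (iii). With a smooth nonisometric transport, the method of Ref. 5 can fail on $f(x)=|x|^2/2$ in the plane (Theorem 5.1).

For (i) and (ii), we replace the trace–determinant function of Byrd and Nocedal (Ref. 10) by the S-divergence (Ref. 11), which is stable under distortions of the tangent space. That it does not increase under an exact update also follows from Fletcher's eigenvalue theorem (Ref. 12). The new point is that its decrease controls a regularized norm of the gradient. The passage from a potential to a rate by the arithmetic–geometric mean inequality follows the Euclidean analyses of Refs. 13 and 14.

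Section 2 defines the methods, and Section 3 contains the basic estimates. The convergence theorems are proved in Section 4. Section 5 gives the counterexample.

## 2. Quasi-Newton Methods along Retractions

We denote by $T_x$ the tangent space at $x$, by $\langle\cdot,\cdot\rangle$ and $|\cdot|$ the metric and its norm, and by $\delta$ the distance. A star denotes the adjoint.

A *retraction* is a smooth family of maps $R_x:T_x\to C$ with $R_x(0)=x$ and $DR_x(0)=I$. We set

$$f_x=f\circ R_x,\qquad M(x)=\nabla^2f_x(0).$$

At a critical point, $M(x)$ is the Hessian of $f$.

A *transport* is a family of linear maps $P_s:T_x\to T_{R_x(s)}$, $s\in T_x$, whose matrices in smooth local frames are $I+O(|s|)$ as $s\to0$, locally uniformly in $x$. Every vector transport in the sense of Ref. 3 qualifies.

We use a transport $S$ to compare gradients and a transport $P$ to move operators. Let $g_k$ be the gradient of $f$ at $x_k$, and let $G_k$ be a positive-definite self-adjoint operator on $T_{x_k}$. The iteration is

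$$p_k=-G_k^{-1}g_k,\qquad s_k=t_kp_k,\qquad x_{k+1}=R_{x_k}(s_k),\qquad y_k=S_k^*g_{k+1}-g_k,\tag{2}$$

$$G_k^+=G_k-\frac{G_ks_k(G_ks_k)^*}{\langle s_k,G_ks_k\rangle}+\frac{y_ky_k^*}{\langle y_k,s_k\rangle},\qquad P_k^*G_{k+1}P_k=G_k^+,\tag{3}$$

where $S_k=S_{s_k}$ and $P_k=P_{s_k}$. As in Ref. 5, the operator is moved as a bilinear form.

Fix $0<\alpha<1/2$ and $\alpha<\beta<1$. Let $j_k(t)=f_{x_k}(tp_k)$ and $b_k=-j_k'(0)=\langle p_k,G_kp_k\rangle$, and consider the conditions

$$j_k(t)\leq j_k(0)-\alpha tb_k,\tag{4}$$

$$j_k'(t)\geq-\beta b_k.\tag{5}$$

The stepsize is chosen by one of two rules.

*Rule A.* $t_k$ is the first of $1,1/2,1/4,\ldots$ which satisfies (4).

*Rule W.* $t_k>0$ satisfies (4) and (5), and $t_k=1$ whenever this value satisfies both.

A *run* is an infinite sequence generated in this way. It is thus understood that $g_k\neq0$, that $\langle y_k,s_k\rangle>0$, and that $P_k$ is invertible. The initial pair $(x_0,G_0)$ is arbitrary.

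**Example 2.1.** *Parallel Translation.* Take $R=\exp$, and let $S=P$ be parallel translation. This is the method of Ref. 1. By the Jacobi equation,

$$S_s=DR_x(s)+O(|s|^2),\qquad P_s=DR_x(s)+O(|s|^2),\tag{6}$$

locally uniformly in $x$.

**Example 2.2.** *Differentiated Retraction.* For any $R$, take $S_s=P_s=DR_x(s)$. Then $y_k=\nabla f_{x_k}(s_k)-\nabla f_{x_k}(0)$, so Rule W guarantees $\langle y_k,s_k\rangle>0$. In general, this transport distorts lengths at first order in $s$.

**Example 2.3.** *Projection.* If $C$ is a submanifold of $\mathbb R^n$, let $S=P$ be the orthogonal projection onto the new tangent space. Then $P_s^*P_s=I+O(|s|^2)$. Relation (6) holds if $R$ agrees with $\exp$ to second order.

## 3. Estimates for the Update Formula

**3.1. An Exact Step.** For positive-definite operators, or for positive numbers, we write $X\approx_\varepsilon Y$ if $e^{-\varepsilon}Y\leq X\leq e^\varepsilon Y$. We put $\|v\|_M^2=\langle v,Mv\rangle$.

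Given positive-definite $G$ and $M$, let $\nu_i$ be the eigenvalues of $M^{-1}G$, and define

$$\Psi(G,M)=\log\frac{\det(G+M)^2}{4^d\det G\det M}=\sum_{i=1}^d\log\frac{(1+\nu_i)^2}{4\nu_i}\geq0,$$

$$D(g,G,M)=\langle g,(G+M)^{-1}g\rangle.$$

Both quantities are unchanged when $(g,G,M)$ is replaced by $(P^*g,P^*GP,P^*MP)$, with $P$ invertible.

Each term of $\Psi$ is a 1-Lipschitz function of $\log\nu_i$. By the minimax principle, $M'\approx_\varepsilon M$ therefore implies

$$|\Psi(G,M')-\Psi(G,M)|\leq d\varepsilon,\qquad D(g,G,M')\leq e^\varepsilon D(g,G,M).\tag{7}$$

These bounds do not depend on $G$. Since $1+\nu_i\leq(1+\nu_i)^2/\nu_i\leq4e^\Psi$, we also have

$$D(g,G,M)\leq\|g\|_{M^{-1}}^2\leq4e^{\Psi(G,M)}D(g,G,M).\tag{8}$$

**Lemma 3.1.** Let $G$ and $A$ be positive definite, $g\neq0$, and $t>0$. Put $p=-G^{-1}g$, $s=tp$, and $y=As$, and define $G^+$ by (3). Set

$$a=\langle p,Ap\rangle,\qquad b=\langle p,Gp\rangle,\qquad q=b/a,\qquad\sigma=t/q,$$

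$$D=D(g,G,A),\qquad\lambda=\Psi(G,A)-\Psi(G^+,A).$$

Then

$$e^\lambda\geq\frac{(1+q)^2}{4q}\geq1,\qquad\frac{b^2}{a}\leq4e^\lambda D,\tag{9}$$

$$D(g+y,G^+,A)\leq e^\lambda\,[\,4\lambda+2(1-\sigma)^2\,]\,D.\tag{10}$$

**Proof.** After a linear change of variables, $A=I$. Let $u=p/|p|$ and

$$\theta=\langle u,G(G+I)^{-1}u\rangle\in(0,1).$$

Since $g=-Gp$, we have $D=a(q-\theta)$. The concavity of $\nu/(1+\nu)$ gives $\theta\leq q/(1+q)$, that is,

$$q-\theta\geq q\theta.\tag{11}$$

Let $G'=G-gg^*/b$. Then $G'u=0$ and $G^+=G'+uu^*$. As $1-D/b=\theta/q$, the rank-one formulas give

$$\det(G'+I)=(\theta/q)\det(G+I),\qquad\langle g,(G'+I)^{-1}g\rangle=Dq/\theta.$$

The operators $G'+I$ and $G^++I$ coincide on $u^\perp$. They have the eigenvector $u$, with eigenvalues 1 and 2, respectively. Since $\det G^+=\det G/q$, it follows that

$$e^\lambda=q/(4\theta^2).$$

The first part of (9) now follows from $\theta\leq q/(1+q)$. The second follows from (11), because

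$$b^2/a=Dq^2/(q-\theta)\leq Dq/\theta=4\theta e^\lambda D.$$

The vectors $g$ and $g+y$ have the same component in $u^\perp$. Their components along $u$ are $-b/\sqrt a$ and $-(1-\sigma)b/\sqrt a$. Hence

$$D(g+y,G^+,I)=\Big[\frac q\theta-\frac{q^2}{q-\theta}\Big]D+\frac{(1-\sigma)^2}{2}\,\frac{b^2}{a}.\tag{12}$$

Put $w=q(1-\theta)/\theta=4\theta(1-\theta)e^\lambda$, so that $1\leq w\leq e^\lambda$. By (11), the bracket in (12) equals

$$\frac{q(w-1)}{q-\theta}\leq\frac{w-1}{\theta}=4(1-\theta)e^\lambda\Big(1-\frac1w\Big)\leq4\lambda e^\lambda.$$

Together with (9), this proves (10). □

**3.2. A Sequence of Perturbed Steps.** From now on, $c$ denotes positive constants which depend only on $\alpha$ and $\beta$. We set $\omega=2/(1-\beta)>2$.

**Proposition 3.1.** Consider a run. Suppose that there are positive-definite operators $M_k$ on $T_{x_k}$ and numbers $\varepsilon_k\geq0$ such that, for all $k$:

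(a) $y_k=A_ks_k$ for some self-adjoint $A_k\approx_{\varepsilon_k}M_k$, and $P_k^*M_{k+1}P_k\approx_{\varepsilon_k}M_k$;

(b) $\|(P_k-S_k)^*g_{k+1}\|_{M_k^{-1}}\leq\varepsilon_k\|s_k\|_{M_k}$;

(c) $j_k''(u)\approx_{\varepsilon_k}\|p_k\|_{M_k}^2$ for $0\leq u\leq t_k$, and also for $0\leq u\leq\omega t_k$ if $\varepsilon_k\leq1$.

Put

$$\gamma_k=\|g_k\|_{M_k^{-1}}^2,\qquad\Psi_k=\Psi(G_k,M_k),\qquad B_k=\Psi_0+d\sum_{i<k}\varepsilon_i.$$

Then

$$\|s_k\|_{M_k}^2\leq4e^{2\varepsilon_k}\gamma_k,\tag{13}$$

$$\gamma_k\leq(cB_k/k)^k\,\gamma_0\qquad\text{whenever }k\geq\max(1,B_k).\tag{14}$$

If moreover $\sum\varepsilon_k<\infty$, then $\Psi_k$ is bounded, $t_k=1$ for large $k$, and $\sum\gamma_{k+1}/\gamma_k<\infty$.

**Proof.** We apply Lemma 3.1 at step $k$ with $A=A_k$, and omit the index where possible.

*Length of the step.* From $j(t)<j(0)$ and (c), we obtain

$$\tfrac12e^{-\varepsilon}\|s\|_M^2\leq tb=-\langle g,s\rangle.$$

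The Cauchy–Schwarz inequality gives (13). Since $\sigma=\|s\|_A^2/(tb)$, we also get

$$0<\sigma\leq2e^{2\varepsilon}.\tag{15}$$

*Acceptance of the unit step.* We claim that there is $\eta\in(0,1]$, depending only on $\alpha$ and $\beta$, such that

$$\lambda\leq\eta\ \text{ and }\ \varepsilon\leq\eta\qquad\text{imply}\qquad t=1.\tag{16}$$

For $\lambda\leq1$, (9) gives $|1-1/q|\leq c\sqrt\lambda$. Under the hypothesis of (16), conditions (a) and (c) therefore yield

$$|j''(u)-b|\leq c\sqrt\eta\,b,\qquad0\leq u\leq\omega t.\tag{17}$$

Under Rule A, $t<1$ would mean that the value $2t\leq1$ violates (4). For small $\eta$, this contradicts (17), because $\alpha<1/2$.

Under Rule W, (5) and (17) give $(1-\beta)b\leq2tb$ for small $\eta$, so $\omega t\geq1$. Then (17) holds on $[0,1]$, and

$$|j(1)-j(0)+b/2|+|j'(1)|\leq c\sqrt\eta\,b.$$

For small $\eta$, the unit step satisfies (4) and (5). This proves (16).

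When the hypothesis of (16) holds, $\sigma=1/q$, and thus $(1-\sigma)^2\leq c\lambda$. Otherwise $\lambda+\varepsilon>\eta$, and we use (15). In both cases,

$$(1-\sigma)^2\leq c(\lambda+\varepsilon)e^{4\varepsilon}.\tag{18}$$

*Change of tangent space.* By (a), $P_k^*M_{k+1}P_k\approx_{2\varepsilon}A$. The invariance of $\Psi$ and (7) give

$$\Psi_{k+1}\leq\Psi_k-\lambda_k+3d\varepsilon_k.\tag{19}$$

Next, $P_k^*g_{k+1}=g+y+r$, where $r=(P_k-S_k)^*g_{k+1}$. By (b), (9), and (15),

$$\|r\|_{A^{-1}}^2\leq e^{2\varepsilon}\varepsilon^2\|s\|_A^2=e^{2\varepsilon}\varepsilon^2\sigma^2b^2/a\leq16\varepsilon^2e^{\lambda+6\varepsilon}D(g,G,A).$$

Let $D_k=D(g_k,G_k,M_k)$. The invariance of $D$ and (7) give

$$D_{k+1}\leq2e^{2\varepsilon}\big[D(g+y,G^+,A)+\|r\|_{A^{-1}}^2\big].$$

Using (10), (18), $\varepsilon^2\leq\varepsilon e^\varepsilon$, and $D(g,G,A)\leq e^\varepsilon D_k$, we conclude that

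$$D_{k+1}\leq c(\lambda_k+\varepsilon_k)e^{c(\lambda_k+\varepsilon_k)}D_k.\tag{20}$$

*Summation.* By (19), $\Psi_k\leq3B_k$ and $\sum_{i<k}(\lambda_i+\varepsilon_i)\leq4B_k$. We multiply the inequalities (20), and apply the arithmetic–geometric mean inequality and (8). This gives

$$\gamma_k\leq4e^{cB_k}(cB_k/k)^k\gamma_0,$$

which implies (14).

If $\sum\varepsilon_k<\infty$, then (19) shows that $\Psi_k$ is bounded and $\sum\lambda_k<\infty$. The remaining assertions follow from (16), (20), and (8). □

## 4. Convergence of the Methods

**4.1. Superlinear Convergence for Arbitrary Transports.** The letter $K$ denotes constants which may depend on the problem and on the run, but not on $k$.

To verify (a), we shall use the following fact. If $M$ is self-adjoint and $r=y-Ms$, then

$$A=M+\frac{rs^*+sr^*}{|s|^2}-\frac{\langle r,s\rangle ss^*}{|s|^4}\tag{21}$$

is self-adjoint, $As=y$, and $\|A-M\|\leq3|r|/|s|$.

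**Theorem 4.1.** Let $R$ be any retraction, and let $S$ and $P$ be any transports. Suppose that a run converges to a critical point $x^*$ with positive-definite Hessian, and that $s_k\to0$. Then $G_k$ and $G_k^{-1}$ are bounded, $t_k=1$ for large $k$, and

$$\sum_k\left[\frac{\delta(x_{k+1},x^*)}{\delta(x_k,x^*)}\right]^2<\infty.$$

In particular, the convergence is Q-superlinear.

**Proof.** Use normal coordinates centered at $x^*$, and a smooth orthonormal frame which equals the coordinate frame at $x^*$. Let $M$ be the matrix of the Hessian at $x^*$, and let $M_k$ be the operator on $T_{x_k}$ with matrix $M$. For small $h=|x|+|s|$, we have

$$R_x(s)=x+s+O(h|s|),\qquad\nabla^2f_x(s)=M+O(h).$$

The gradient field satisfies

$$g(R_x(s))=O(h),\qquad g(R_x(s))-g(x)=Ms+O(h|s|).$$

Since $S_s$ and $P_s$ are $I+O(|s|)$, we obtain, with $h_k=|x_k|+|s_k|$,

$$y_k=Ms_k+O(h_k|s_k|),\qquad(P_k-S_k)^*g_{k+1}=O(h_k|s_k|),\qquad P_k^*MP_k=M+O(h_k).$$

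Discard finitely many iterations. In view of (21), conditions (a)–(c) then hold with $\varepsilon_k=Kh_k$.

Since $\varepsilon_k\to0$, we have $B_k/k\to0$, and (14) gives $\gamma_k^{1/k}\to0$. By nondegeneracy, $\sqrt{\gamma_k}$ is comparable to $|x_k|=\delta(x_k,x^*)$. With (13), this gives $h_k\leq K\sqrt{\gamma_k}$. Hence $\sum\varepsilon_k<\infty$, and the last part of Proposition 3.1 applies. □

**Remark 4.1.** The hypothesis $s_k\to0$ only excludes long search arcs which return near their starting point. For a convergent run, it is automatic if the arcs are minimizing geodesics.

**4.2. Global Convergence with the Differentiated Retraction.** Away from a critical point, the gradient no longer supplies a small factor in (a) and (b). Relation (6) takes its place.

**Theorem 4.2.** Let $R$ be any retraction, and let $S$ and $P$ satisfy (6). Consider a run which remains in a compact set. Suppose that $s_k\to0$ and that $M(x)$ is positive definite at every accumulation point. These two conditions hold, in particular, if for some $\mu>0$

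$$\nabla^2f_{x_k}(\tau s_k)\geq\mu I,\qquad0\leq\tau\leq1,\quad k\geq0.\tag{22}$$

Then the run converges to a nondegenerate local minimizer, and the conclusions of Theorem 4.1 hold.

**Proof.** Under (22), the inequality $j_k(t_k)<j_k(0)$ gives $t_kb_k\geq\mu|s_k|^2/2$. By (4),

$$\sum_k|s_k|^2\leq2F/(\alpha\mu),\qquad F=f(x_0)-\inf_kf(x_k).\tag{23}$$

Also $M(x_k)\geq\mu I$. Thus (22) implies the two conditions.

Now assume these conditions, and take $M_k=M(x_k)$. By compactness, these operators are bounded and, for large $k$, uniformly positive definite. By (6),

$$y_k=\nabla f_{x_k}(s_k)-\nabla f_{x_k}(0)+O(|s_k|^2)=M_ks_k+O(|s_k|^2),$$

and $(P_k-S_k)^*g_{k+1}=O(|s_k|^2)$. The map $(x,v)\mapsto\nabla^2f_x(v)$ is locally Lipschitz. Hence both $P_k^*M_{k+1}P_k$ and $\nabla^2f_{x_k}(\tau s_k)$, $0\leq\tau\leq\omega$, equal $M_k+O(|s_k|)$.

After discarding finitely many iterations, (a)–(c) hold with $\varepsilon_k=K|s_k|\to0$. By (14), $\gamma_k^{1/k}\to0$, and by (13), $\sum|s_k|<\infty$. Since $\delta(x_k,x_{k+1})\leq K|s_k|$, the run converges. Its limit is critical and has a positive-definite Hessian, so Theorem 4.1 applies. □

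For Examples 2.1 and 2.2, the estimate can be made explicit, counting from the first iteration. In Example 2.2, let $A_k(u)=\nabla^2f_{x_k}(up_k)$. In Example 2.1, let $A_k(u)$ be the Riemannian Hessian at $\exp_{x_k}(up_k)$, brought back to $T_{x_k}$ by parallel translation. In both cases,

$$A_k(0)=M(x_k),\qquad j_k''(u)=\langle p_k,A_k(u)p_k\rangle,\qquad y_k=\int_0^{t_k}A_k(u)p_k\,du.\tag{24}$$

**Theorem 4.3.** Consider a run of the method of Example 2.1 or 2.2 for which the number $F$ in (23) is finite, and put $M_k=M(x_k)$. Suppose that there are $\mu,\Lambda>0$ such that, for all $k$,

$$A_k(u)\geq\mu I,\qquad0\leq u\leq t_k,\tag{25a}$$

$$A_k(u)\approx_{\Lambda u|p_k|}M_k,\qquad0\leq u|p_k|\leq\max(|s_k|,1/\Lambda),\tag{25b}$$

$$P_k^*M_{k+1}P_k\approx_{\Lambda|s_k|}M_k.\tag{25c}$$

Define

$$N=1+\Psi(G_0,M_0)+d^2\Lambda^2\left(\frac F\mu+\frac{|g_0|^2}{\mu^2}\right).$$

Then, with $c$ depending only on $\alpha$ and $\beta$,

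$$\|g_k\|_{M_k^{-1}}^2\leq(cN/k)^k\,\|g_0\|_{M_0^{-1}}^2\qquad\text{for all }k\geq cN.\tag{26}$$

**Proof.** Take $\varepsilon_k=\omega\Lambda|s_k|$, and let $A_k$ be the mean of $A_k(u)$ over $[0,t_k]$. Conditions (a) and (c) follow from (24) and (25). Condition (b) holds because $S=P$.

By (24) and (25a), estimate (23) is again valid. Therefore

$$\sum_k(d\varepsilon_k)^2\leq cN,\qquad B_k\leq N+c\sqrt{Nk}.\tag{27}$$

By (14) and (27), there is an integer $k_0\leq cN$ such that $\gamma_k\leq4^{-k}\gamma_0$ and $e^{2\varepsilon_k}\leq2^k$ for all $k\geq k_0$. For these $k$, (13) gives

$$|s_k|^2\leq4\cdot2^{-k}|g_0|^2/\mu^2.$$

Hence $d\sum_{k\geq k_0}\varepsilon_k\leq c\sqrt N$. Since (27) gives $B_{k_0}\leq cN$, we have $B_k\leq cN$ for all $k$. A second use of (14) proves (26). □

**Remark 4.2.** The initial operator enters only logarithmically, since $\Psi\leq\sum_i|\log\nu_i|$. For Gabay's method, suppose that (25a) holds and that the Hessian is $L$-Lipschitz along geodesics. Then (25b) and (25c) hold with $\Lambda=2L/\mu$, so no bound on the curvature of $C$ enters (26). The order $k^{-k}$ is that of the Euclidean bound in Ref. 14.

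**4.3. Morse Functions.** We turn to the nonconvex setting of Theorem 4.6 in Ref. 1. Conditions (28) below correspond to inequalities (118) and (119) of that paper. The second follows from Rule W when $S_ss=DR_x(s)s$. It does not follow from backtracking alone.

**Theorem 4.4.** Let $f$ be a Morse function with distinct critical values. Consider a run which remains in a compact set and for which $s_k$, $S_k$, and $P_k$ are bounded. Suppose that

$$|y_k|^2\leq K\langle y_k,s_k\rangle,\qquad t_kb_k\leq K\langle y_k,s_k\rangle,\tag{28}$$

$$\prod_k\max(1,\|P_k^{-1}\|)<\infty.\tag{29}$$

Then the whole sequence $x_k$ converges to a critical point. If this point is a local minimizer and $s_k\to0$, the convergence is Q-superlinear.

**Proof.** Let $\Delta_k=f(x_k)-f(x_{k+1})$ and $v_k=|g_k|^2/b_k$. We begin with Powell's trace and determinant argument (Ref. 2). By (3), (28), and the boundedness of $P_k$,

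$$\operatorname{tr}G_{k+1}\leq\|P_k^{-1}\|^2(\operatorname{tr}G_k-v_k+K),\qquad\det G_{k+1}\geq\det G_k/(Kt_k).$$

Divide the first inequality by $\prod_{i\leq k}\max(1,\|P_i^{-1}\|^2)$ and sum. By (29),

$$\operatorname{tr}G_k+\sum_{i<k}v_i\leq Kk,\qquad k\geq1.$$

Thus $\det G_k\leq(Kk)^d$, and so $\sum_{i<k}\log(1/t_i)\leq Kk$. Since $|g_i|^2/\Delta_i\leq v_i/(\alpha t_i)$, it follows that

$$\sum_{i<k}\log(|g_i|^2/\Delta_i)\leq Kk.\tag{30}$$

Let $f_\infty=\lim f(x_k)$ and $F_k=f(x_k)-f_\infty$. There is $K_0$ such that $F_k\leq K_0|g_k|^2$ for all $k$. Otherwise, a subsequence with $F_k/|g_k|^2\to\infty$ would converge to a critical point with value $f_\infty$, contradicting the nondegeneracy of that point.

The numbers $l_i=\log(K_0|g_i|^2/\Delta_i)$ thus satisfy

$$l_i\geq\log(F_i/\Delta_i)\geq0,\qquad\sum_{i<k}l_i\leq K_1k.$$

At least half of the indices $i<k$ have $\Delta_i\geq e^{-2K_1}F_i$. Consequently, $F_k\leq F_0e^{-4\rho k}$ for some $\rho>0$.

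It remains to show that the whole sequence of gradients tends to zero. If $i$ is large and $|g_i|>e^{-\rho i}$, then $l_i\geq\rho i$. For large $k$, at most $2K_1/\rho$ indices in $[k,2k)$ have this property. Fix an integer $m>2K_1/\rho$. For every large $k$, some $i\in[k,k+m]$ then has $|g_i|\leq e^{-\rho k}$.

By (2), (4), and (28), $|y_i|^2\leq K(|g_{i+1}|+\Delta_i)$. Since the gradients are bounded,

$$|g_i|\leq\|S_i\|\,|g_{i+1}|+|y_i|\leq K(|g_{i+1}|+\Delta_i)^{1/2}.$$

Applying this inequality at most $m$ times, we find that $g_k\to0$. Every accumulation point is therefore critical and has the value $f_\infty$, and there is only one such point. The last assertion follows from Theorem 4.1. □

**Remark 4.3.** Let $P$ be a transport for which $P_k$ and $P_k^{-1}$ remain bounded. Replacing $P_s$ by $\|P_s^{-1}\|P_s$ enforces (29). The new family is still a transport, so Theorem 4.1 applies to it. A scaling in the same spirit was used by Sato and Iwai (Ref. 15) for conjugate gradients. For the projection of Example 2.3, (29) holds without scaling whenever $\sum|s_k|^2<\infty$.

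## 5. A Nonconvergent Example

The next result shows that the isometry assumption cannot simply be deleted from the global theorem of Ref. 5.

**Theorem 5.1.** Let $C=\mathbb R^2$, $f(x)=|x|^2/2$, $R_x(s)=x+s$, and $S=I$. There exist a smooth, everywhere invertible transport $P$ and a run, under both Rules A and W, with the following properties. Every $t_k$ equals 1 and minimizes $j_k$, and the set of accumulation points is the unit circle.

**Proof.** For $x$ near the unit circle, put

$$z=|x|^2-1,\qquad w=\frac{z(1-z)}{1+z^2},\qquad\rho=\Big(\frac{1+z}{1+z^2}\Big)^{1/2}.$$

Let $E=E(x)$ be the rotation such that $x=\rho E(z,1)^*$. Define

$$H(z)=\begin{bmatrix}1+z&-z^2\\-z^2&z^3\end{bmatrix},\qquad Q(z)=\frac1{\sqrt{1+z^2}}\begin{bmatrix}1&-z\\z&1\end{bmatrix}.$$

For $z>0$, the matrix $H(z)$ is positive definite, since its determinant is $z^3$.

Suppose that $z>0$ is small and that

$$G^{-1}=E(x)H(z)E(x)^*.\tag{31}$$

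Then $p=-G^{-1}x=-\rho E(z,0)^*$, and the unit step leads to $x^+=\rho E(0,1)^*$. This point is orthogonal to $p$, so the step is exact and both rules select it. Moreover,

$$|x^+|^2-1=w,\qquad E(x^+)=E(x)Q(w).$$

Let $u=E(1,0)^*$. Since $y=s$ is parallel to $u$, the inverse form of (3) gives

$$(G^+)^{-1}=(I-uu^*)G^{-1}(I-uu^*)+uu^*=E\operatorname{diag}(1,z^3)E^*.$$

The matrix

$$L(z)=\frac1{\sqrt{1+w}}\begin{bmatrix}1+w&0\\-w^2&(w/z)^{3/2}\end{bmatrix}$$

satisfies $L\operatorname{diag}(1,z^3)L^*=H(w)$. Put $U(z)=Q(w)L(z)$. The next inverse operator is $P_s(G^+)^{-1}P_s^*$. Hence (31) is reproduced at $x^+$, provided the transport along this step is $EU(z)E^*$.

Because $w/z=(1-z)/(1+z^2)$, the function $U$ is analytic near $0$, and $U(0)=I$. Therefore

$$X(z)=-(\rho z)^{-1}\log U(z)$$

is analytic near $0$ as well. Let $\chi$ be a smooth cutoff function with small support, equal to 1 near $0$. Define

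$$P_s=E(x)\exp\big[\chi(z)\langle s,u(x)\rangle X(z)\big]E(x)^*,$$

and $P_s=I$ when $z$ is outside the support of $\chi$. This is a smooth invertible transport. For the step above, $\langle s,u\rangle=-\rho z$, so $P_s=EU(z)E^*$, as required.

Start from (31) with a small $z_0>0$. By induction, $z_{k+1}=z_k(1-z_k)/(1+z_k^2)$. Thus $z_k$ decreases to $0$, and $|x_k|\to1$. Furthermore,

$$1/z_{k+1}-1/z_k=(1+z_k)/(1-z_k)\to1,$$

so $kz_k\to1$. Step $k$ turns the iterate through the angle $\arctan z_k$, always in the same sense. These angles tend to zero and have an infinite sum. Hence every point of the unit circle is an accumulation point. □

**Remark 5.1.** This run satisfies all the hypotheses of Theorem 4.2, except the relation for $P$ in (6). It also satisfies all those of Theorem 4.4, except (29).

## 6. Conclusions

Isometry is not needed for the superlinear convergence of the BFGS method on a manifold. Convergence with vanishing steps to a nondegenerate minimizer is superlinear for all retractions and transports.

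Global convergence does depend on the transport. Under compactness and uniform convexity, first-order agreement with the differentiated retraction is sufficient, whatever distortion this entails. Under the other hypotheses of Theorem 4.4, the one-sided bound (29) is sufficient. Section 5 shows that neither condition can be omitted.

We leave two questions open. The first is whether Theorem 4.2 extends to all smooth transports with $S=P$ which agree with $DR_x(s)$ only in the direction $s$. The second is whether, for the unscaled differentiated retraction, the matrix inequality (22) can be replaced by uniformly positive curvature in the direction of each step.

## References

1. GABAY, D., *Minimizing a Differentiable Function over a Differential Manifold*, Journal of Optimization Theory and Applications, Vol. 37, pp. 177–219, 1982.
2. POWELL, M. J. D., *Some Global Convergence Properties of a Variable Metric Algorithm for Minimization without Exact Line Searches*, Nonlinear Programming, SIAM–AMS Proceedings, Vol. 9, pp. 53–72, 1976.
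3. ABSIL, P.-A., MAHONY, R., and SEPULCHRE, R., *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, Princeton, New Jersey, 2008.
4. QI, C., GALLIVAN, K. A., and ABSIL, P.-A., *Riemannian BFGS Algorithm with Applications*, Recent Advances in Optimization and Its Applications in Engineering, Springer, Berlin, pp. 183–192, 2010.
5. RING, W., and WIRTH, B., *Optimization Methods on Riemannian Manifolds and Their Application to Shape Space*, SIAM Journal on Optimization, Vol. 22, pp. 596–627, 2012.
6. HUANG, W., GALLIVAN, K. A., and ABSIL, P.-A., *A Broyden Class of Quasi-Newton Methods for Riemannian Optimization*, SIAM Journal on Optimization, Vol. 25, pp. 1660–1685, 2015.
7. HUANG, W., ABSIL, P.-A., and GALLIVAN, K. A., *A Riemannian BFGS Method without Differentiated Retraction for Nonconvex Optimization Problems*, SIAM Journal on Optimization, Vol. 28, pp. 470–495, 2018.
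8. TIAN, Z., HU, J., YAO, Z., and LI, B., *A Euclidean Quasi-Newton Method for Matrix-Manifold Optimization via Almost-Global Coordinates*, arXiv:2611.24101, 2026.
9. BROYDEN, C. G., DENNIS, J. E., and MORÉ, J. J., *On the Local and Superlinear Convergence of Quasi-Newton Methods*, Journal of the Institute of Mathematics and Its Applications, Vol. 12, pp. 223–245, 1973.
10. BYRD, R. H., and NOCEDAL, J., *A Tool for the Analysis of Quasi-Newton Methods with Application to Unconstrained Minimization*, SIAM Journal on Numerical Analysis, Vol. 26, pp. 727–739, 1989.
11. SRA, S., *Positive Definite Matrices and the S-Divergence*, Proceedings of the American Mathematical Society, Vol. 144, pp. 2787–2797, 2016.
12. FLETCHER, R., *A New Approach to Variable Metric Algorithms*, Computer Journal, Vol. 13, pp. 317–322, 1970.
13. RODOMANOV, A., and NESTEROV, Y., *New Results on Superlinear Convergence of Classical Quasi-Newton Methods*, Journal of Optimization Theory and Applications, Vol. 188, pp. 744–769, 2021.
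14. JIN, Q., JIANG, R., and MOKHTARI, A., *Non-asymptotic Global Convergence Analysis of BFGS with the Armijo–Wolfe Line Search*, arXiv:2404.16731, 2024.
15. SATO, H., and IWAI, T., *A New, Globally Convergent Riemannian Conjugate Gradient Method*, Optimization, Vol. 64, pp. 1011–1031, 2015.
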